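# Trading Noise for Samples: A Sharp Threshold for Training Diffusion Models on Low-Rank Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of low-rank Gaussians, the diffusion loss with a hard-max gate is known to reduce to subspace clustering, and the noise schedule drops out. We ask whether the noise matters once the original softmax network is trained from a random start. For two orthogonal $d$-dimensional subspaces and noise variance of order $d^\beta$, $0<\beta<1/2$, we prove that gradient flow has a sharp phase transition at $N=d/\beta$ samples. Above this threshold, it recovers both subspaces exactly. Below it, the network memorizes its random initial assignment of samples to experts, and its overlap with the true subspaces stays at chance level forever. As $\beta\uparrow1/2$, the threshold approaches the information-theoretic limit $2d$. A dimension-independent schedule fails at every linear sample size but succeeds with $O(d\log d)$ samples. The hard-max loss fails at every linear sample size under any schedule.

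## 1 Introduction

Wang et al. [WZZ+24] proposed the mixture of low-rank Gaussians (MoLRG) as a model for how diffusion models learn low-dimensional data. Their denoiser has one linear expert per subspace and a softmax gate. They replace the gate by a hard-max of the clean sample and show that the training loss becomes a subspace clustering objective. Its global minimizers recover the subspaces from a number of samples linear in the intrinsic dimension.

In this reduction, the noise schedule only multiplies the objective by a constant. The ingredient that defines a diffusion model therefore has no effect on what is learned. However, the reduction changes the network, and the guarantee concerns minimizers rather than training. This leads us to ask:

> *When the network is trained from a random start, does the amount of diffusion noise change the number of samples it needs?*

### 1.1 Our Contributions

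We show that it does, and we determine the trade-off for two components.

| Gate | Noise variance | Randomly initialized gradient flow |
|---|---|---|
| softmax | $\asymp d^\beta$, $0<\beta<1/2$ | sharp threshold at $N=d/\beta$ |
| softmax | $\asymp1$ | fails for $N\asymp d$; succeeds for $N=Cd\log d$ |
| hard-max | any | fails for $N\asymp d$ |

- *Optimal sample size.* For every $\varepsilon>0$, a suitable noise level lets training recover the distribution exactly from $(2+\varepsilon)d$ samples. No method can do so from $(2-\varepsilon)d$.
- *Permanent failure.* Below the threshold, the data still determine the subspaces, but no amount of training time finds them.

### 1.2 Notation and Organization

**Notation.** $\mathcal O^{n\times d}$ is the set of $n\times d$ matrices with orthonormal columns. We write $\|\cdot\|$ for the Euclidean or spectral norm. For $u\in\mathbb R^N$, $\bar u$ is the mean of its entries and $\|u\|_N=\|u\|/\sqrt N$. We set $J=\mathbf 1\mathbf 1^T/N$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to one. The constants $c,C>0$ do not depend on $d$ or $n$ and may change between lines.

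**Organization.** Section 2 gives the setup, Section 3 the results, Section 4 related work, and Section 5 open directions. The proofs are in the appendices.

## 2 Problem Setup

### 2.1 Data, Network, and Loss

**Assumption 1.** The samples $x^{(1)},\dots,x^{(N)}$ are i.i.d. from $\frac12\sum_{k=1}^2\mathcal N(0,U_k^\star U_k^{\star T})$, where $[U_1^\star,U_2^\star]\in\mathcal O^{n\times2d}$.

We write $\alpha=N/(2d)$. We use the network and loss of [WZZ+24], expressed through their rescaled input $z=x_t/s_t$ and noise variance $v=\sigma_t^2$. For $\theta=[U_1,U_2]\in\mathcal O^{n\times2d}$,

$$x_\theta(z,v)=\frac1{1+v}\sum_{k=1}^2\pi_k(z)U_kU_k^Tz,\qquad \pi_k(z)\propto\exp\Big(\frac{\|U_k^Tz\|^2}{2v(1+v)}\Big),\tag{1}$$

$$\ell(\theta)=\frac1N\sum_{i=1}^N\int\mathbb E_{g\sim\mathcal N(0,I)}\big\|x_\theta(x^{(i)}+\sqrt v\,g,v)-x^{(i)}\big\|^2\,\lambda(dv).$$

The hard-max variant instead puts all weight on the $k$ that maximizes $\|U_k^Tx^{(i)}\|$.

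**Assumption 2.** The weight $\lambda$ is a nonzero finite measure on $[v_0d^\beta,v_1d^\beta]$, where $0<v_0\le v_1$ and $0\le\beta<1/2$ are fixed.

### 2.2 Training Dynamics

We run Riemannian gradient flow of $\ell$ on $\mathcal O^{n\times2d}$ with the Euclidean metric. The starting point is a uniformly random orthonormal basis of the span of the samples. From now on, $t$ denotes training time.

Let $V_+,V_-$ be the two true subspaces, $Q_\pm$ their projectors, and $Q=Q_+-Q_-$. For $\alpha\ge1+c$, the samples span $V=V_+\oplus V_-$ w.h.p. Reflection through $V$ preserves the loss, so the flow stays in $V$. We may therefore take $n=2d$.

The loss then depends only on the reflection $S=U_1U_1^T-U_2U_2^T$. The $+1$ eigenspace of the initial value $S_0$ is the range of a $2d\times d$ matrix $G$ with i.i.d. $\mathcal N(0,1/d)$ entries, independent of the data. Put

$$x_i=x^{(i)}/\sqrt d,\qquad X=[x_1,\dots,x_N],\qquad r_i=\|x_i\|^2,\qquad y_i=x_i^TSx_i.$$

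Let $\zeta_i=\pm1$ when $x_i\in V_\pm$. We call $(\operatorname{sgn}y_i)_{i\le N}$ the *routing*.

## 3 Sample Complexity Analysis for Training

### 3.1 A Warm-Up Study: The Loss of One Sample

By rotation invariance, the loss of one sample at noise level $v$ is a function $\ell_v(y,r)$. Define $\psi_v$ by

$$\partial_y\ell_v=-\frac{d(1+2v)}{2(1+v)^2}\,\psi_v(y,r).$$

For the hard-max gate, the proof of [WZZ+24, Theorem 3] gives $\psi_v=\operatorname{sgn}y$. The softmax gate smooths this step over a width $w_v=2\sqrt{v(1+v)/d}$.

**Proposition 1.** *For the softmax gate, $\psi_v$ is smooth and odd in $y$. The following hold uniformly for $v$ as in Assumption 2, $|r-1|\le d^{-1/3}$, and $|y|\le r$.*

*(i) The function $s\mapsto\psi_v(w_vs,r)$ is within $o(1)$ in $C^2$ norm of*
$$\phi(s)=\operatorname{erf}(s/\sqrt2)+s\,e^{-s^2/2}/\sqrt{2\pi}.$$

*(ii) For fixed $c>0$ and large $d$, $y\ge cw_v\log d$ implies $|\psi_v(y,r)-1|\le d^{-10}$.*

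The proof is in Appendix A. Let $\mu$ be the probability measure proportional to $(1+2v)(1+v)^{-2}\lambda(dv)$, and let $\psi=\int\psi_v\,d\mu$. Set $M=\sum_i\psi(y_i,r_i)x_ix_i^T$. Under $\dot\theta=\Omega\theta$ with $\Omega$ antisymmetric, the loss decreases at a rate proportional to $\langle\Omega,MS-SM\rangle$. After a constant rescaling of time, gradient flow is therefore

$$\dot S=M-SMS.\tag{2}$$

### 3.2 The Phase Transition

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, the gate is softmax, and $N/(2d)$ tends to a constant $\alpha>1$.*

*(i) If $2\alpha\beta>1$, then w.h.p., after possibly swapping the two experts,*
$$\|U_k(t)U_k(t)^T-U_k^\star U_k^{\star T}\|_F\le d^3e^{-ct}\qquad\text{for all }t\ge0,\ k=1,2.\tag{3}$$

*(ii) If $2\alpha\beta<1$, then*
$$\sup_{t\ge0}\max_{k,l}\Big|\frac1d\|U_k(t)^TU_l^\star\|_F^2-\frac12\Big|\to0\quad\text{in probability}.\tag{4}$$
*Moreover, w.h.p. the routing is eventually constant and agrees with the initial routing on $N-o(N)$ samples.*

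**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) Take the hard-max gate, any nonzero finite $\lambda$, and $N/(2d)\to\alpha\in(1,\infty)$. Then w.h.p. no $y_i$ ever vanishes, so the flow is smooth and the routing never changes. Moreover, (4) holds.*

*(ii) Take the softmax gate and Assumption 2 with $\beta=0$. For every sufficiently large constant $A$ and $N=\lceil Ad\log d\rceil$, the conclusion of Theorem 1(i) holds.*

The proofs are in Appendix B. We first discuss what the results mean.

- *Origin of the threshold.* Near initialization, each $y_i$ reinforces its own sign and grows like $d^{-1/2}e^{\tau}$ on a suitable clock $\tau$. The correlation $N^{-1}\sum_i\zeta_iy_i$ with the true labels starts lower but grows faster, like $d^{-1}e^{(1+\alpha)\tau}$. The gates saturate at $|y_i|\approx d^{\beta-1/2}$, and the mode that arrives first fixes the routing. The correlation wins exactly when $(\beta+\frac12)/(1+\alpha)<\beta$, that is, when $2\alpha\beta>1$. More noise delays saturation and so favors the faster mode.

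- *Optimality.* If $\alpha<1$, both components have fewer than $d$ samples w.h.p. Rotations that fix all samples then move the subspaces without changing the likelihood. Under a uniform prior, the posterior has no atoms, so exact recovery is impossible. Theorem 1(i) reaches every $\alpha>1$ by taking $\beta$ close to $1/2$.

- *Diffusion training differs from subspace clustering.* In this noiseless model, the true subspaces minimize the clustering loss, and the clusters can even be read off from vanishing inner products. The failures above are thus caused by training. With the same data and initialization, the softmax loss can succeed while its hard-max surrogate stays at chance level.

## 4 Discussion on Related Results

**Learning unions of subspaces with diffusion models.** The closest work is [WZZ+24], which treats global minimizers of the hard-max loss for any number of components. Its two-component experiments with that network use a spectral initialization. Wu and Cai [WC26] obtain statistical rates for unions of subspaces. Yang et al. [YLJ+26] prove local convergence of population score matching for latent mixtures, with the subspaces assumed known. To our knowledge, no earlier result shows that training the network (1) from a random start finds the subspaces, at any sample size.

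**Training dynamics.** Shah, Chen, and Klivans [SCK23] learn the means of two spherical Gaussians from a random start and polynomially many samples, using high noise first and low noise afterwards. The idea that high noise helps the initial search appears there. Bardone, Merger, and Goldt [BMG26] find sample complexity exponents for online SGD on a rank-one denoiser. Smoothing is also known to lower the sample complexity of online SGD for single-index models [DNGL23]. Our obstruction comes from reusing the samples, and we locate its threshold including the leading constant.

**Clustering.** The K-subspaces method converges locally and from a spectral start [WLSB22]. Recovery bounds for its global optima appear in [LWB26]. Lederman et al. [LSC+26] show that Lloyd's algorithm retains its initial partition at high noise and dimension, which is the nearest analogue of Theorem 2(i).

**Borrowed tools.** Comparing nearby trajectories to bound the probability of remaining near a saddle is an idea of Jin et al. [JGN+17]. Appendix A uses a pointwise identity between denoising error and likelihood, as in [KBV23]. For constant $M$, equation (2) is the classical double-bracket flow [HM94].

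## 5 Conclusion & Future Directions

For two orthogonal low-rank Gaussians, the noise level sets the sample complexity of gradient training. Variance $d^\beta$ gives the threshold $d/\beta$.

We do not treat the critical case $2\alpha\beta=1$, the range $\beta\ge1/2$, or schedules that span several powers of $d$. For $\beta=0$, a gap remains between $\omega(d)$ and $O(d\log d)$. Extensions to more components, non-orthogonal subspaces, and stochastic gradients are also open.

## A Proof of Proposition 1

Let $z=x^{(i)}+\sqrt v\,g$ and $\kappa=1/(4v(1+v))$, so that $\kappa'=-4(1+2v)\kappa^2$. The density $p_v$ of $\frac12\sum_k\mathcal N(0,U_kU_k^T+vI)$ equals $\cosh(\kappa z^TSz)$ times a factor free of $S$. The network (1) equals $z+v\nabla\log p_v(z)$. Gaussian integration by parts and the heat equation give

$$\ell_v=2dv+v^2\,\mathbb E\big[\|\nabla\log p_v\|^2+2\Delta\log p_v\big]=2dv+2v^2\frac{d}{dv}\mathbb E\log p_v(z).$$

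Put $B=1+4v^2\vartheta^2$. The characteristic function of $z^TSz$ at $\vartheta$ is $B\chi$, where

$$\chi=B^{-d/2-1}\exp\big(d(\mathrm i\vartheta y-2v\vartheta^2r)/B\big).$$

Let $\tilde z$ be $z$ with four independent $\mathcal N(0,v)$ coordinates appended, and let $q=\tilde z^T\operatorname{diag}(S,I_2,-I_2)\tilde z$. Then $\chi$ is the characteristic function of $q$. Since $\partial_y(B\chi)=\mathrm i\vartheta d\,\chi$, we have $\partial_y\mathbb E\log\cosh(\kappa z^TSz)=d\,\kappa\,\mathbb E\tanh(\kappa q)$. Hence

$$\psi_v=\frac1{\kappa'}\,\partial_v\big[\kappa\,\mathbb E\tanh(\kappa q)\big],\tag{5}$$

which is smooth and odd in $y$.

*(i)* Insert $\tanh u=\int_0^\infty\sin(\xi u)/\sinh(\pi\xi/2)\,d\xi$ into (5), and differentiate in $v$ at fixed $\vartheta=\kappa\xi$. Then substitute $\vartheta=\omega/(dw_v)$. With $s=y/w_v$, $\rho=v/(1+v)$, and $b=\pi w_v\omega/2$, this gives

$$\psi_v=\frac2\pi\int_0^\infty\frac b{\sinh b}\operatorname{Im}\big[\chi\,(b\coth b+\Xi)\big]\frac{d\omega}\omega.$$

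Here $B=1+\rho\omega^2/d$ and

$$\chi=B^{-d/2-1}\exp\frac{\mathrm i\omega s-(1-\rho)r\omega^2/2}{B},$$

$$\Xi=\frac1{1+\rho}\Big[\frac{(d+2)(B-1)+(1-\rho)r\omega^2/2}B+\frac{(B-1)(2\mathrm i\omega s-(1-\rho)r\omega^2)}{B^2}\Big].$$

We have $w_v\to0$, $\rho\ge c$, and $|s|\le C\sqrt d$. For fixed $\omega$, uniformly in the other parameters,
$$b\to0,\qquad \Xi\to\omega^2/2,\qquad \chi e^{-\mathrm i\omega s}\to e^{-\omega^2/2}.$$
Also $|\chi|\le C(1+\omega)^{-10}$ and $|\Xi|\le C(\omega^2+\omega^4)$, and $\chi e^{-\mathrm i\omega s}=1+O(\omega^2)$ for $\omega\le1$. By dominated convergence, $\psi_v$ is uniformly within $o(1)$ of

$$\frac2\pi\int_0^\infty\frac{\sin\omega s}\omega\Big(1+\frac{\omega^2}2\Big)e^{-\omega^2/2}\,d\omega=\phi(s).$$

Since $\partial_s\chi=\mathrm i\omega\chi/B$ and $\partial_s\Xi=O(\omega^3/d)$, the same argument applies to the first two derivatives.

*(ii)* The quadratic form $q$ is traceless, so the heat equation turns (5) into

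$$\psi_v=\mathbb E\Big[\tanh u+\operatorname{sech}^2u\,\Big(u+\frac{\kappa\|\tilde z\|^2}{1+2v}\tanh u\Big)\Big],\qquad u=\kappa q.$$

If $y\ge cw_v\log d$, Gaussian tails and Hanson–Wright give $q\ge dy/2$ outside probability $Ce^{-c\log^2d}$. On that event, $u\ge y/(2w_v^2)\ge d^c$. All factors have polynomially bounded $L^2$ norm, so the claim follows by Cauchy–Schwarz. ∎

## B Proofs of Theorems 1 and 2

Throughout, $1+c\le\alpha\le C\log d$. The standard results that we use are stated in Appendix C.

### B.1 The Early Dynamics

Under (2), the $+1$ and $-1$ eigenspaces of $S$ are transported by $\dot u=Mu$ and $\dot u=-Mu$, respectively. We write $\mathcal F_t(M,S)$ for the solution with constant $M$ started at $S$. Two solutions satisfy

$$\|\dot S-\dot{\tilde S}\|\le2\|M-\tilde M\|+2\|\tilde M\|\,\|S-\tilde S\|,\tag{6}$$

and the same holds with all three differences in Frobenius norm.

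Define $w\asymp d^{\beta-1/2}$ by $1/w=\phi'(0)\int w_v^{-1}d\mu$. Put
$$f(s)=\int\phi(ws/w_v)\,d\mu,\qquad f_i(s)=\psi(ws,r_i).$$
Since $\phi'(s)=(3-s^2)e^{-s^2/2}/\sqrt{2\pi}$, the odd function $f$ satisfies

$$|f'|\le f'(0)=1,\qquad|f''|\le C,\qquad c\min(s,1)\le f(s)\le3/2\quad(s\ge0).$$

Also $(f,f')\to(1,0)$ as $s\to\infty$, uniformly in $d$. Proposition 1 gives $f_i-f=o(1)$ in $C^2$ w.h.p., and in particular $|f_i(s)-f(s)|=o(|s|)$.

Introduce the margins $s_i=\zeta_iy_i/w$ and the fast time $\tau=t/w$. Primes on trajectories denote derivatives in $\tau$. With $F(s)=(f_i(s_i))_i$,

$$s'=H(S)F(s),\qquad H(S)_{ij}=\zeta_i\zeta_j\big[(x_i^Tx_j)^2-(x_i^TSx_j)^2\big].$$

**Lemma 1.** *The following hold on an event of probability $1-o(1)$.*

*(a) We have $c\alpha I\preceq XX^T\preceq C\alpha I$ and $|\operatorname{tr}(Q_\pm S_0)|\le\log d$. For all $i$, $|r_i-1|$ and $|y_i(0)|$ are at most $d^{-1/2}\log d$, and $\|Q_\pm S_0x_i\|^2=\frac12+o(1)$.*

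*(b) Given $(S_0,\zeta)$, each $\sqrt d\,y_i(0)$ has bounded fourth moment and is within $W_1$ distance $d^{-1/2+o(1)}$ of $\mathcal N(0,1)$. The empirical law of $\sqrt d\,\zeta_iy_i(0)$ is within $W_2$ distance $o(1)$ of $\mathcal N(0,1)$.*

*(c) We have $H(S_0)=I+\alpha J+E$, where for all $u$,*
$$\|E\|\le d^{-c},\qquad\|E\mathbf 1\|_\infty\le d^{-c},\qquad\|Eu\|_\infty\le C\alpha\|u\|_N+d^{-c}\|u\|_\infty.\tag{7}$$
*The vector $\mathbf 1$ may be replaced by any one sign vector chosen as a function of $\zeta$.*

*(d) Given $(S_0,\zeta)$, let each $u_j$ be a function of $x_j$. The conditional expectation of $\|Eu\|_N$, restricted to this event, is at most $d^{-1/2+o(1)}\max_j\|u_j\|_{L^4}$.*

**Proof.** By symmetry, $\operatorname{tr}(QS_0)$ and $\operatorname{tr}(QS_0QS_0)$ have means $0$ and $O(1)$. Concentration on $SO(2d)$ makes both at most $\log d$ in absolute value w.h.p. Then
$$\operatorname{tr}(Q_aS_0Q_bS_0)=d/2+O(\log d),\qquad a,b=\pm.$$
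Condition on such an $S_0$ and on $\zeta$. Parts (a) and (b) follow from the Gaussian singular value bound, Hanson–Wright, Berry–Esseen, and the law of large numbers.

Let $\mathcal L(B)=B-S_0BS_0$ and $\Delta_i=x_ix_i^T-Q_{\zeta_i}/d$. Define $K_{ij}=\zeta_i\zeta_j\langle\Delta_i,\mathcal L\Delta_j\rangle$ for $i\ne j$, and $K_{ii}=0$. For $i\ne j$, the mean of $H(S_0)_{ij}$ is $1/(2d)+O(d^{-2}\log d)$, and $1/(2d)=\alpha/N$. By Hanson–Wright, $E-K$ has off-diagonal entries $O(d^{-3/2}\log d)$ and diagonal entries $O(d^{-1/2}\log d)$. Its absolute row sums are therefore at most $d^{-1/2+o(1)}$, and it remains to treat $K$.

For fixed $B$ and $p$, we have $\|\langle\Delta_j,B\rangle\|_{L^p}\le C_p\|B\|_F/d$. Hence $\|K_{ij}\|_{L^p}\le C_p/d$ and, by duality, $\|\mathbb E[u_j\Delta_j]\|_F\le C\|u_j\|_{L^2}/d$. Splitting into the mean and fluctuation given $x_i$ yields

$$\Big\|\sum_jK_{ij}u_j\Big\|_{L^2}\le C\Big(\frac N{d^2}+\frac{\sqrt N}d\Big)\max_j\|u_j\|_{L^4}.$$

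This proves (d). Applied conditionally on $x_k$ with $u_j=K_{jk}$, it gives $\|(K^2)_{ik}\|_{L^2}\le C\alpha d^{-3/2}$ for $i\ne k$. Also $\|(K^2)_{ii}\|_{L^2}\le CN/d^2$. Thus $\mathbb E\operatorname{tr}K^4\le C\alpha^4/d$, which bounds $\|K\|$.

Given $x_i$, the entries of row $i$ are independent and centered. Moment bounds of a large fixed order and a union bound give $|\sum_j\pm K_{ij}|\le d^{-1/3}$ for prescribed signs, and $\sum_jK_{ij}^2\le CN/d^2$, for all $i$. These imply the rest of (7). ∎

Let $\mathcal A(B)=(\zeta_ix_i^TBx_i)_i$. Then $H(S)u=\mathcal A(\mathcal A^*u-S(\mathcal A^*u)S)$. By Lemma 1(a) and $\sum_j(x_i^Tx_j)^2\le C\alpha$,

$$\|\mathcal A^*u\|\le C\alpha\|u\|_\infty,\qquad\|\mathcal AB\|_\infty\le2\|B\|,\qquad\|\mathcal AB\|\le C\sqrt\alpha\,\|B\|_F.\tag{8}$$

For $\tau\le\log^2d$, we therefore have $\|S-S_0\|\le C\alpha w\log^2d\le d^{-c}$. The symmetric matrix $H(S)-H(S_0)$ then has absolute row sums at most $d^{-c}$. Consequently, **(7) holds for $E=H(S)-I-\alpha J$ throughout $\tau\le\log^2d$.**

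**Lemma 2.** *Consider two trajectories during this period, and let $\delta=\tilde s-s$. Suppose that $\|\tilde S-S\|_F\le Cw\|\delta\|$ at some starting time. From then on,*
$$\delta'=(I+\alpha J)D\delta+\mathrm{err},\qquad\|\mathrm{err}\|\le d^{-c}\sup\|\delta\|.\tag{9}$$
*Here $D$ is diagonal, $D_{ii}$ is the average of $f_i'$ between $s_i$ and $\tilde s_i$, and the supremum runs from the starting time to the present.*

**Proof.** We have $\delta'=H(S)D\delta+(H(\tilde S)-H(S))F(\tilde s)$. By (8), the last term has norm at most $C\alpha^{3/2}\|\tilde S-S\|_F$. By (6),
$$\|(\tilde S-S)'\|_F\le Cw\big(\sqrt\alpha\,\|\delta\|+\alpha\|\tilde S-S\|_F\big).$$
Grönwall's inequality and (7) finish the proof. ∎

We combine Lemma 2 with the following observation.

**Shift principle.** Suppose that each of $k$ maps changes the law of a random state by at most $\varepsilon$ in total variation. If every state has at most one of its $k$ images in a set $\mathcal B$, then $\mathbb P(\mathcal B)\le\varepsilon+1/k$. This follows by summing the $k$ probabilities.

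### B.2 Routings That Persist Forever

For $\epsilon\in\{\pm1\}^N$, put $M_\epsilon=\sum_i\epsilon_ix_ix_i^T$. Let $\Pi_I$ be its spectral projector on a set $I$, and let $\hat S_t=\mathcal F_t(M_\epsilon,S_0)$.

Given a constant $c_0>0$, set $t_0=c_0/(C_0\alpha)$ with $C_0$ a large absolute constant, and set $c_1=c_0\alpha t_0/4$. Fix $0<\gamma\le c_1/100$. We call $\epsilon$ *$\gamma$-stable* if there are $0<a<b$ with $b-a\ge c_\gamma$, and $t_0\le T\le C_\gamma/\sqrt\alpha$, such that for all $i$:

- (S1) $\epsilon_ix_i^T(M_\epsilon-S_0M_\epsilon S_0)x_i\ge c_0\alpha$;
- (S2) $\epsilon_ix_i^T\hat S_tx_i\ge c_1$ for $t_0\le t\le T$;
- (S3) $\|\Pi_{[-b,b]}x_i\|\le\gamma$;
- (S4) $\|\Pi_{<-a}\hat P\|\le\gamma$ and $\|\Pi_{>a}(I-\hat P)\|\le\gamma$, where $\hat P=(I+\hat S_T)/2$.

**Lemma 3.** *Assume Lemma 1(a), and let $\epsilon$ be $\gamma$-stable. Suppose that $\min_i\epsilon_iy_i\ge Lw$ at some fast time $O(\log d)$, where $L$ is a sufficiently large constant. Then $\min_i\epsilon_iy_i\ge w\log d$ for all $t\ge w\log^2d$. Moreover,*
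$$\sup_{t\le T}\|S(t)-\hat S_t\|=o(1),\qquad\sup_{t\ge T}\|S(t)-S(T)\|_F\le C\gamma\sqrt d.\tag{10}$$
*For the hard-max gate with initial routing $\epsilon$, (10) holds and no $y_i$ ever vanishes.*

**Proof.** By (6) and (8), $\epsilon_i\dot y_i$ differs from the left side of (S1) by at most
$$C\alpha\Big(\max_j|\psi(y_j,r_j)-\epsilon_j|+\|S-S_0\|\Big).$$
For large $L$ and $C_0$, it follows that $\epsilon_i\dot y_i\ge c_0\alpha/2$ from the given time until $t_0$. Thus all $\epsilon_iy_i$ exceed $w\log d$ on $[w\log^2d,t_0]$.

While they exceed this level, Proposition 1(ii) gives $\|M-M_\epsilon\|\le d^{-9}$. For $t\le T$, (6) then gives $\|S(t)-\hat S_t\|\le d^{-c}e^{C\alpha T}=o(1)$. By (S2), the level is maintained up to $T$.

By the pigeonhole principle, $M_\epsilon$ has spectral gaps of length $c_\gamma/(2d+1)$ around points $a_-\in(-b,-a)$ and $a_+\in(a,b)$. Let $\dot u=Mu$. Whenever $\|\Pi_{<a_-}u\|=2\gamma\|u\|$,

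$$\frac d{dt}\log\frac{\|\Pi_{<a_-}u\|}{\|\Pi_{>a_-}u\|}\le-\frac{c_\gamma}{2d+1}+\frac{Cd^{-9}}\gamma<0.$$

With (S4), this shows that $\|\Pi_{<a_-}P(t)\|\le2\gamma$ for $t\ge T$, where $P=(I+S)/2$. Likewise, $\|\Pi_{>a_+}(I-P(t))\|\le2\gamma$. Hence $S(t)-S(T)$ has norm at most $16\gamma$ on the range of $I-\Pi_{[a_-,a_+]}$.

By (S3), $\|(S(t)-S(T))x_i\|\le19\gamma$. Thus $\epsilon_iy_i\ge c_1/2$, and the argument continues for all time. Summing the squares of the bound $19\gamma$ over $i$ and using $XX^T\succeq c\alpha I$ gives (10).

For the hard-max gate, $M=M_\epsilon$ while the signs persist, and the same proof applies from time zero. ∎

The pairs $(\zeta_i,\epsilon_i)$ split the samples into *classes*. We call $\epsilon$ *balanced* if there are four classes, each of size $N/4+o(N)$. Write $\zeta\epsilon$ for the entrywise product.

**Lemma 4.** *Let $\epsilon$ be determined by $\zeta$. Suppose either that $\epsilon=\pm\zeta$ and $c_0=1/4$, or that $\alpha$ tends to a constant, $\epsilon$ is balanced, and $c_0=1/(4\alpha)$. For every small fixed $\gamma$, w.h.p. $\epsilon$ is $\gamma$-stable, with (S1) and (S2) holding with a factor $2$ to spare. In the balanced case, also*
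$$\|H(S_0)(\zeta\epsilon)-\zeta\epsilon\|_\infty=o(1),\qquad\sup_{t\le T}|\operatorname{tr}(Q\hat S_t)|=o(d).\tag{11}$$

**Proof.** *(S1).* By Lemma 1(c), the left side is $1+\alpha+o(1)$ in the first case and $1+o(1)$ in the second. This also gives the first part of (11). The second time derivative of $x_i^T\hat S_tx_i$ is $O(\alpha^2)$, so $\epsilon_ix_i^T\hat S_{t_0}x_i\ge3c_1$.

*Reduction to class averages.* Multiplying the data matrix of one class on the right by a Haar orthogonal matrix changes neither its law nor $M_\epsilon$. Let $B$ be a symmetric function of $(M_\epsilon,S_0)$ with $\|B\|\le1$. By concentration on the sphere, each $x_i^TBx_i$ is within $d^{-1/3}$ of its class average, outside probability $d^{-10}$. We apply this to $\Pi_{[-b,b]}$ and to $\hat S_t$ on a time grid of mesh $1/d$. It thus suffices to prove (S2) and (S3) for class averages.

*(S2) for $\epsilon=\pm\zeta$.* Write $M_\epsilon=W_+-W_-$, where $W_\pm=\sum_{\epsilon_i=\pm1}x_ix_i^T$. Since $W_+W_-=0$,
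$$\pm\frac d{dt}\operatorname{tr}(\hat SW_\pm)=\operatorname{tr}W_\pm^2-\operatorname{tr}(\hat SW_\pm\hat SW_\pm)+\operatorname{tr}(\hat SW_+\hat SW_-)\ge0.$$
Both signed class averages therefore stay above $3c_1$.

*(S2) for balanced $\epsilon$.* Fix any constant $T$. Delete $o(N)$ samples to make the four classes equal in size. By (6) and (8), this changes $\hat S_t$ by $o(\sqrt d)$ in Frobenius norm, and the class averages by $o(1)$.

The model now has two symmetries: exchanging $V_+$ with $V_-$, and replacing $(\epsilon,S_0)$ by $(-\epsilon,-S_0)$. They show that the four class averages of $\epsilon_ix_i^T\hat S_tx_i$ have the same law, and that $\operatorname{tr}(Q\hat S_t)/d$ has a symmetric law. By (6), these five quantities are $O(1)$-Lipschitz in $(X,G)$ on the typical set $\{\|X\|\le C,\ \sigma_{\min}(G)\ge c\}$. Gaussian concentration puts each within $o(1)$ of its median, uniformly on the grid.

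This proves the rest of (11). It also shows that each class average equals $\operatorname{tr}(M_\epsilon\hat S_t)/N+o(1)$. That trace is nondecreasing, so (S2) follows.

*(S3) and (S4).* If $\alpha$ tends to a constant, the spectrum of $M_\epsilon$ has a symmetric limit law without atoms, by Appendix C(5). If $\alpha\to\infty$, its two halves have semicircular limits at scale $\sqrt\alpha$ around $\pm\alpha$. For small fixed $\eta$, we can therefore choose $0<a'<a<b$, separated by at least $c_\eta\sqrt\alpha$, such that w.h.p.
$$\operatorname{rank}\Pi_{\ge-a'},\ \operatorname{rank}\Pi_{\le a'}\ge(1+\eta)d,\qquad\operatorname{rank}\Pi_{[-b,b]}\le C\eta d.$$
The class averages of $\|\Pi_{[-b,b]}x_i\|^2$ are at most $C\eta d\|X\|^2/N\le C\eta$. This gives (S3) for small $\eta$.

Since $G$ is independent of $M_\epsilon$, the Gaussian singular value bound gives $\|\Pi_{\ge-a'}u\|\ge c_\eta\|u\|$ on the range of $G$. Hence
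$$\|\Pi_{<-a}e^{TM_\epsilon}u\|\le c_\eta^{-1}e^{-T(a-a')}\|e^{TM_\epsilon}u\|.$$
Taking $T=C_\gamma/\sqrt\alpha$ gives the first half of (S4). The second half is symmetric. ∎

The initial routing $\epsilon^0=(\operatorname{sgn}y_i(0))_i$ depends on both $X$ and $S_0$, so Lemma 4 does not apply to it directly. The next lemma removes this dependence.

**Lemma 5.** *Let $\alpha$ tend to a constant, fix a small $\gamma$, and let $\iota_d\to0$. W.h.p., every $\epsilon$ that differs from $\epsilon^0$ in at most $\iota_dN$ places is $\gamma$-stable and satisfies (11).*

**Proof.** *Decoupling.* Condition on $(G,\zeta)$, and let $R=Q_+S_0Q_++Q_-S_0Q_-$. Partition $V_\pm$ into the curves $h\mapsto e^{hR}x$. Independently for each $i$, draw $x_i'$ from the conditional law of $x_i$ given its curve. Then $X'$ has the law of $X$ and is independent of $G$.

On the curve through $x_i$, the conditional density of $h$ is proportional to
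$$\exp\big(h\operatorname{tr}(Q_{\zeta_i}S_0)-d\|e^{hR}x_i\|^2/2\big).$$
It is log-concave, with logarithmic derivative $O(\log d)-d\,y(h)$, where $y(h)=x_i^TRe^{2hR}x_i$. By Lemma 1(a),
$$\frac{dy}{dh}=2\|Re^{hR}x_i\|^2=1+o(1)\qquad\text{for }|h|\le d^{-1/3}.$$
So, given the curve, $\sqrt d\,y$ is asymptotically standard normal, and $|h|\le d^{-1/3}$ outside probability $d^{-10}$.

This has two consequences. First, with $x_i'=e^{h_iR}x_i$,
$$\|X'-X\|\le\sum_{k\ge1}\|R^kX\operatorname{diag}(h_i)^k\|/k!=o(1).$$
Second, given $(G,\zeta,X')$, the signs $\epsilon_i^0$ are independent and w.h.p. have uniformly vanishing bias. We can therefore couple them to fair signs $\tilde\epsilon$, independent of $(G,\zeta,X')$, with $o(N)$ disagreements.

*Union bound.* Condition on $(\zeta,\tilde\epsilon)$. W.h.p., the routings in question lie in a Hamming ball of radius $o(N)$ around $\tilde\epsilon$. This ball has $e^{o(d)}$ elements, all balanced.

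For each element, consider the pairs $(X',G)$ that satisfy the conclusion of Lemma 4 with $\gamma/2$, together with $\|X'\|\le C$ and $\sigma_{\min}(G)\ge c$. This set has probability at least $1/2$. By Gaussian isoperimetry, $(X',G)$ is within Frobenius distance $\varepsilon$ of it outside probability $e^{-d\varepsilon^2/2}$. Let $\varepsilon\to0$ slowly enough to take a union bound over the ball.

For every such routing, $(X,S_0)$ is now within $o(1)$ in spectral norm of a pair satisfying Lemma 4. Conditions (S1), (S2), and (11) transfer by (6). Conditions (S3) and (S4) transfer by (6) and Davis–Kahan, after replacing $[a,b]$ by its middle third. ∎

### B.3 Proof of Theorem 1(i)

Since $2\alpha\beta>1$, we can fix $b_*$ with
$$\frac{\beta+1/2}{1+\alpha}<b_*<\beta.$$
Put $\tau_*=b_*\log d$. Write $s=m\mathbf 1+\xi$ with $\bar\xi=0$. For a small constant $\eta$, let $\|u\|_*=\|u\|_N+\eta\|u\|_\infty$.

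We have $F(s)=f(m)\mathbf 1+u$ with $|u_i|\le(1+o(1))|\xi_i|+o(|m|)$. Substituting this into $s'=(I+\alpha J+E)F(s)$ and using (7) gives

$$|m'-(1+\alpha)f(m)|\le C\|\xi\|_*+\rho|m|,\qquad\|\xi'\|_*\le\Lambda\|\xi\|_*+\rho|m|.\tag{12}$$

Here $\Lambda=1+C\eta$, and $\rho\to0$ is deterministic. We may assume $\rho\ge1/\log d$. Choose $\eta$ so that $\Lambda b_*<\beta$ and $\Lambda<1+\alpha/2$.

*Step 1: The mean overtakes the fluctuations.* Let $\tau_1$ be the first time at which $\|\xi\|_*\le\sqrt\rho\,|m|$. Until then, $\|\xi\|_*$ grows at rate at most $\Lambda+\sqrt\rho$. Since $\|s(0)\|_\infty\le d^{-\beta+o(1)}$,

$$\|s\|_\infty=o(1)\quad\text{on }[0,\min(\tau_1,\tau_*)].\tag{13}$$

Given the data, let $\mathcal B$ be the set of initializations for which Lemma 1 holds and $\tau_1>\tau_*$. Consider the maps $\mathcal F_{jh_0}(Q,\cdot)$ for $1\le j\le\log d$, where $h_0=1/(d\log^2d)$. They replace $G$ by $e^{jh_0Q}G$. The KL divergence is $O(d^2j^2h_0^2)$, so each map changes the law by $O(1/\log d)$ in total variation.

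Suppose that two images $S$ and $\tilde S=\mathcal F_h(Q,S)$, with $h\ge h_0$, both lie in $\mathcal B$. Lemma 1(a) gives $\zeta_ix_i^T(Q-SQS)x_i=1+o(1)$ for all $i$. Therefore

$$\delta(0)=\frac hw\big(\mathbf 1+o(1)\big),\qquad\frac hw\ge d^{-\beta-1/2-o(1)},\tag{14}$$

and Lemma 2 applies. By (13), $D=I+o(1)$.

In the cone $\|\delta-\bar\delta\mathbf 1\|_N\le\bar\delta$, equation (9) gives
$$\bar\delta'=(1+\alpha+o(1))\bar\delta,\qquad \|(\delta-\bar\delta\mathbf 1)'\|_N\le(1+o(1))\bar\delta.$$
The cone is thus preserved, and
$$\bar\delta(\tau_*)\ge d^{(1+\alpha)b_*-\beta-1/2-o(1)}\to\infty.$$
This contradicts (13). The shift principle gives $\tau_1\le\tau_*$ w.h.p.

*Step 2: Every sample is routed correctly.* The estimates are symmetric in the sign of $m$, so assume $m(\tau_1)>0$. By (13), $m(\tau_1)=o(1)$. Since $\|s'\|_N\le C\|s\|_N$ and $\|s(0)\|_N\asymp d^{-\beta}$, also $m(\tau_1)\ge d^{-C}$.

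By (12), the ratio $q=\|\xi\|_*/m$ satisfies
$$q'\le\big(\Lambda-(1+\alpha)f(m)/m+Cq+\rho\big)q+\rho.$$
While $m$ is below a small constant $m_0$, the right side is negative at $q=\sqrt\rho$. Hence $q\le\sqrt\rho$, and $m$ reaches $m_0$ in fast time $O(\log d)$.

While $m_0\le m\le2L$ and $q$ is small, we have $m'\ge c$ and $q'\le Cq+\rho$. After a further bounded time, $s=2L\mathbf 1+o(1)$ entrywise. Lemmas 3 and 4 now apply with $\epsilon=\zeta$.

*Step 3: Convergence.* The matrix $M$ is block diagonal, with blocks $M_\pm$ on $V_\pm$. The $+1$ eigenspace of $S$ is therefore always the graph of a map $Z:V_+\to V_-$, and
$$\dot Z=M_-Z-ZM_+.$$
Initially $Z=G_-G_+^{-1}$, where $G_\pm$ are the blocks of $G$. Thus $\|Z(0)\|_F\le2d^2$ w.h.p. This norm at most doubles before time $w\log^2d$.

Afterwards, Lemma 3 and Proposition 1(ii) give $M_+\succeq c\alpha I$ and $M_-\preceq-c\alpha I$. Hence $\|Z(t)\|_F\le Cd^2e^{-c\alpha t}$. Since $\|U_1U_1^T-Q_+\|_F\le\sqrt2\|Z\|_F$, (3) follows. The case $m(\tau_1)<0$ uses $\epsilon=-\zeta$ and swaps the experts. ∎

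### B.4 Proof of Theorem 1(ii)

Now fix $b_*$ with
$$\beta<b_*<\frac{\beta+1/2}{1+\alpha}.$$
Put $\tau_*=b_*\log d$ and $e=\zeta\epsilon^0=\operatorname{sgn}s(0)$.

*Step 1: Most samples keep their initial routing.* Let $s^0$ solve the decoupled equations $(s_i^0)'=f_i(s_i^0)$ with $s^0(0)=s(0)$. Here we extend $f_i$ by constants outside its domain, and set it to zero on the negligible event $|r_i-1|>d^{-1/3}$. Put $u=F(s^0)$. For $\tau\le\tau_*$, we have $\|s^0\|_\infty\le d^{-\beta+o(1)}e^\tau$.

Given $(S_0,\zeta)$, the $u_i$ are independent. Given also $r_i$, each $u_i$ is an odd function of $\sqrt d\,y_i(0)/r_i$, with Lipschitz constant at most $d^{-\beta+o(1)}e^\tau$. This variable is independent of $r_i$. By Lemma 1(b), it is within $W_1$ distance $d^{-1/2+o(1)}$ of a standard normal. Hence
$$|\mathbb Eu_i|\le d^{-\beta-1/2+o(1)}e^\tau,\qquad\|u_i\|_{L^4}\le d^{-\beta+o(1)}e^\tau.$$
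Independence controls $\bar u$, and Lemma 1(d) controls $Eu$. By Markov's inequality, w.h.p.

$$\int_0^{\tau_*}e^{-\tau}\|(H(S_0)-I)u\|_N\,d\tau\le d^{-\beta-1/2+o(1)}.\tag{15}$$

The difference $\Delta=s-s^0$ satisfies
$$\Delta'=H(S)(F(s)-u)+(H(S)-H(S_0))u+(H(S_0)-I)u.$$
The first term has $\|\cdot\|_N$ norm at most $(1+\alpha+o(1))\|\Delta\|_N$. By (8), the second has norm at most

$$C\|u\|_\infty\frac{\|S-S_0\|_F}{\sqrt N}\le Cw\|u\|_\infty\int_0^\tau\big(\|s^0\|_N+\|\Delta\|_N\big)\le d^{-\beta-1/2+o(1)}e^{2\tau}+d^{-c}\sup_{[0,\tau]}\|\Delta\|_N.$$

Since $1+\alpha>2$, Grönwall's inequality and (15) give
$$\|\Delta(\tau_*)\|_N\le d^{(1+\alpha)b_*-\beta-1/2+o(1)}=o(1).$$

All but $o(N)$ samples have $|s_i(0)|\ge d^{-\beta}/\log d$. For these, $e_is_i^0$ reaches $1$ by time $(\beta+o(1))\log d$ and then grows at least linearly. Thus $e_is_i(\tau_*)\ge c\log d$ for all but $o(N)$ samples.

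While these margins stay above $\sqrt{\log d}$, we have $\|F(s)-e\|_N=o(1)$. Lemma 5 and (7) then give

$$|s_i'-f_i(s_i)|\le\rho\quad\text{for every }i,\tag{16}$$

for a deterministic $\rho\to0$, which we take to be at least $1/\log d$. So the large margins keep increasing, and (16) holds on $[\tau_*,\log^2d]$. Moreover, once any $|s_i|$ reaches $\sqrt\rho$ in this period, it keeps increasing and passes $L$ within time $O(\log\log d)$.

*Step 2: No sample stays undecided.* Condition on the data. The vector field (2) is $C/w$-Lipschitz in Frobenius norm. Its flow up to time $w\tau_*$, and the inverse flow, are therefore $d^C$-Lipschitz. Its divergence is also $d^C$-Lipschitz, because $|f_i''|\le C$. By Liouville's formula, $S(w\tau_*)$ has a density with $d^C$-Lipschitz logarithm with respect to the uniform measure.

Fix $i$, and let $h_0=d^{-C_1}$ with $C_1$ large. Each of the maps $\mathcal F_{jh_0}(x_ix_i^T,\cdot)$, $1\le j\le d^2$, then changes the law of $S(w\tau_*)$ by at most $d^{-2}$ in total variation.

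Let $\mathcal B_i$ be the set of states at time $\tau_*$ with two properties. They arise from initializations satisfying Lemma 1 and the conclusions of Step 1, and from them $|s_i|\le\sqrt\rho$ for a further time $(C_1+1)\log d$.

Suppose that two images of one state lie in $\mathcal B_i$, and restart the clock there. Column $i$ of $H(S)-I$ has norm $o(1)$. Hence $|\delta_i(0)|=(1-o(1))\|\delta(0)\|\ge h_0$, and Lemma 2 applies.

Most margins are large with the same sign on both trajectories, so $\|JD\|=o(1)$. Also $\|D\|\le1+o(1)$. By (9),
$$\|\delta(\tau)\|\le d^{o(1)}e^\tau\|\delta(0)\|.$$
The rows of $J$ have norm $N^{-1/2}$, so (9) also gives
$$|\delta_i'-D_{ii}\delta_i|\le d^{-c}\sup\|\delta\|,\qquad D_{ii}=1+o(1).$$
Variation of constants yields $|\delta_i(\tau)|\ge d^{-o(1)}e^\tau h_0$. This exceeds $2\sqrt\rho$ at $\tau=(C_1+1)\log d$, a contradiction.

The shift principle gives $\mathbb P(\mathcal B_i)\le2d^{-2}$. A union bound over $i$ shows that w.h.p. all $|s_i|\ge L$ at some fast time $O(\log d)$.

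*Step 3: The routing is permanent.* The routing at that time differs from $\epsilon^0$ in $o(N)$ places. By Lemmas 3 and 5, it never changes again. Equations (10) and (11) give
$$\sup_t|\operatorname{tr}(QS(t))|\le(C\gamma+o(1))d.$$
Since $\gamma$ is arbitrary and $\|U_k^TU_l^\star\|_F^2=d/2\pm\operatorname{tr}(QS)/4$, (4) follows. ∎

### B.5 Proof of Theorem 2

*(i)* Lemma 5 does not involve the gate. Apply it to $\epsilon^0$, then use the hard-max part of Lemma 3 and Step 3 of B.4.

*(ii)* Here $\alpha=(A/2+o(1))\log d$. By Lemma 1(b), the empirical law of $s(0)$ is $W_2$-close to $\mathcal N(0,\nu^2)$, where $\nu=1/(w\sqrt d)\asymp1$.

Let $\hat f(m)=\mathbb Ef(m+\nu g)$ for a standard normal $g$. Pairing positive and negative arguments of $f$ gives $\hat f(m)\ge c\min(m,1)$ for $m\ge0$. In particular, $\hat f'(0)\ge c_2$ for a constant $c_2>0$.

Write $s=m\mathbf 1+\xi$ as before. By (7), $\|\xi'\|_N\le3$. Therefore

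$$m'=(1+\alpha)\big(\hat f(m)+O(\tau)+o(1)\big).\tag{17}$$

Fix a small constant $m_0$, and then a constant $\tau_*$ that is small compared with $m_0$. Neither depends on $A$.

We use the shifts of B.3, now with $\mathcal B$ the set where Lemma 1 holds and $|m|\le m_0$ on $[0,\tau_*]$. If two images lie in $\mathcal B$, then
$$\frac1N\operatorname{tr}D\ge c_2-C(m_0+\tau_*)-o(1)\ge c_2/2,\qquad\|D\|\le2.$$
In the cone $\|\delta-\bar\delta\mathbf 1\|_N\le c_2\bar\delta/8$, equation (9) gives $\bar\delta'\ge c_2\alpha\bar\delta/4$ and $\|(\delta-\bar\delta\mathbf 1)'\|_N\le C\bar\delta$. Since $\alpha\to\infty$, the cone is preserved. By (14),
$$\bar\delta(\tau_*)\ge d^{c_2A\tau_*/8-1/2-o(1)}.$$
For large $A$, this contradicts $\bar\delta\le2m_0$. So w.h.p. $|m|$ reaches $m_0$ by time $\tau_*$, say with positive sign.

By (17), $m(2\tau_*)\ge c\alpha$. On any bounded time interval, $\|\xi\|_N$ stays bounded. Hence $\|F(s)-\mathbf 1\|_N=o(1)$ there while $m\ge\sqrt\alpha$, and (7) gives $s_i'=(1+o(1))\alpha$ for every $i$. In particular, $m$ keeps increasing.

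Lemma 1(a) and (8) give $\|s(2\tau_*)\|_\infty\le C\alpha$. All margins therefore exceed $L$ after a further bounded time. Lemmas 3 and 4 and Step 3 of B.3 complete the proof. ∎

## C Auxiliary Results

We use the following published facts. For items 1–3, see [Ver18, AGZ10].

1. *Gaussian singular values.* A standard Gaussian $p\times q$ matrix with $p\ge q$ has all singular values within $\sqrt q+u$ of $\sqrt p$, outside probability $2e^{-u^2/2}$. If $p=q$, its smallest singular value exceeds $1/p$ w.h.p.

2. *Hanson–Wright.* For a standard Gaussian vector $g$,
$$\mathbb P(|g^TBg-\operatorname{tr}B|>u)\le2\exp\big(-c\min(u^2/\|B\|_F^2,\ u/\|B\|)\big).$$

3. *Concentration.* A standard Gaussian vector lies within distance $u$ of any given set of probability at least $1/2$, outside probability $e^{-u^2/2}$. A 1-Lipschitz function on the unit sphere of $\mathbb R^p$, or on $SO(p)$, is within $u$ of its mean outside probability $2e^{-cpu^2}$.

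4. *Berry–Esseen* [CGS11]. A sum of independent centered variables $\xi_k$ with total variance one is within $W_1$ distance $C\sum_k\mathbb E|\xi_k|^3$ of $\mathcal N(0,1)$.

5. *Limiting spectra.* Let $Y$ be $d\times p$ with i.i.d. $\mathcal N(0,1/d)$ entries, and let $W=YY^T$.
   - If $p/d\to a\in(0,\infty)$, the spectrum of $W$ tends to the Marchenko–Pastur law. Its only possible atom is at zero, with mass $(1-a)_+$.
   - If $p/d\to\infty$, the spectrum of $(W-\frac pdI)/\sqrt{p/d}$ tends to the semicircle law [BY88].
   - For independent such matrices with finite limiting ratios, the spectrum of $W-W'$ tends to the free convolution of the limits of $W$ and $-W'$ [AGZ10]. A free convolution has an atom only if its factors have atoms whose two masses sum to more than one [BV98]. It therefore has none when both ratios equal $\alpha/2>1/2$.

6. *Davis–Kahan* [DK70]. For symmetric $M,\tilde M$, an interval $I$, and a set $I'$ at distance at least $u$ from $I$, we have $\|\Pi_I(M)\Pi_{I'}(\tilde M)\|\le\|M-\tilde M\|/u$.
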